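\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\textbf{A Nonstationary Baillon--Bruck--Reich Theorem for Odd Nonexpansive Operators in Uniformly Convex Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be an odd nonexpansive self-mapping of a closed, convex and symmetric subset of a uniformly convex Banach space. We prove that any sequence in which each term is obtained from its predecessor by applications of $T$, convex combinations and limits converges strongly to a fixed point, provided that its residuals tend to zero along a subsequence. In particular, the Krasnosel'ski\u{\i}--Mann iterates of $T$ converge strongly under the divergent series condition. This answers a question of Bartz, Bauschke and Gao. In Hilbert space, all tails of a prescribed scheme of finite steps of this kind converge strongly to a fixed point for every such $T$ if and only if they do so for the rotations of the plane. We give applications to resolvents of odd $m$-accretive operators and to common solutions to variational inequalities with symmetric sets and odd inverse strongly monotone operators.
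\end{abstract}

\textbf{2020 MSC}: 47H05, 47H06, 47H09, 47J25, 49J40

\section{Introduction}

Censor, Gibali and Reich \cite{cgr} solve the \textit{Common Solutions to Variational Inequalities Problem} (CSVIP) by iterating a product of projected forward steps. Their iterates converge weakly, and they point out that the convergence is strong when the sets are symmetric and the operators are odd. The reason is a theorem of Baillon, Bruck and Reich \cite{bbr} from 1978: if $T$ is an odd nonexpansive self-mapping of a closed, convex and symmetric subset of a uniformly convex Banach space, and $T^{k}x-T^{k+1}x\rightarrow0$, then $\{T^{k}x\}$ converges strongly to a fixed point.

That theorem requires the same operator to be applied at every step. In the present paper we extend it to nonstationary processes. The simplest instance of the question is the following one.

\begin{problem}
\label{prob:km}Let $T$ be odd and nonexpansive, and let $t_{k}\in[0,1]$ satisfy
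\begin{equation}
\sum_{k=0}^{\infty}t_{k}(1-t_{k})=\infty. \label{eq:div}
\end{equation}
Do the Krasnosel'ski\u{\i}--Mann iterates
\begin{equation}
x^{k+1}=(1-t_{k})x^{k}+t_{k}Tx^{k} \label{eq:km}
\end{equation}
converge strongly?
\end{problem}

In 1979 Reich \cite{Reich79} proved that (\ref{eq:div}) yields weak convergence for every nonexpansive $T$ with a fixed point, in uniformly convex spaces with a Fr\'{e}chet differentiable norm. Without oddness, strong convergence can fail even in Hilbert space \cite{gl}. For \emph{linear} $T$, strong convergence with variable parameters was studied by Bauschke and Gao \cite{bg} and was obtained under (\ref{eq:div}) by Bartz, Bauschke and Gao \cite{bbg}. The latter authors pose Problem \ref{prob:km} in their concluding section.

The argument of \cite{bbr} uses the fact that $\{x^{k+h}\}_{k}$ and $\{-x^{k}\}_{k}$ are orbits of one nonexpansive operator, so that $\|x^{k+h}+x^{k}\|$ decreases with $k$. When the parameters vary, a shifted orbit no longer obeys the same recursion. In the linear case the steps commute, but for nonlinear $T$ they need not.

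Our main result, Theorem \ref{th:main}, involves no parameters. It only assumes that $x^{k+1}$ belongs to the smallest closed, convex and $T$-invariant set containing $x^{k}$. For odd nonexpansive $T$ in a uniformly convex space, such a sequence converges strongly to a fixed point if and only if $\liminf_{k}\|x^{k}-Tx^{k}\|=0$. This contains the theorem of \cite{bbr} quoted above, and it solves Problem \ref{prob:km} in every uniformly convex space.

We then determine which prescribed schemes, built from $T$ by compositions and convex combinations, succeed from every starting index for every odd nonexpansive $T$. It suffices to test them on the rotations of the plane (Theorem \ref{th:test}). We prove this for all such schemes in Hilbert space, and for schemes of bounded degree in uniformly convex spaces. Our method also gives strong convergence of the proximal point algorithm for odd $m$-accretive operators in uniformly convex spaces, whenever the squares of the step sizes have an infinite sum.

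The main proof unfolds an iterate into a random path which descends to an earlier iterate, and compares two independent copies of this path. Pairs of random walks were used by Cominetti, Soto and Vaisman \cite{csv}, following work of Baillon and Bruck \cite{bb}, to bound the residuals of (\ref{eq:km}). We apply this idea to sums of points instead of differences. It produces almost invariant measures concentrated near the earlier iterate, and their asymptotic center, in the spirit of Edelstein \cite{Edelstein}, is a nearby fixed point.

Section \ref{sec:prelim} collects definitions and auxiliary facts. The main theorem is proved in Section \ref{sec:alg}. Sections \ref{sec:schemes} and \ref{sec:prox} deal with prescribed schemes and with resolvents, respectively. In Section \ref{sec:csvip} we return to the CSVIP with odd data. There the relaxation parameter or a common step size may vary, but separately varying step sizes can destroy strong convergence.

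\section{Preliminaries\label{sec:prelim}}

Throughout, $X$ is a real uniformly convex Banach space with modulus of convexity $\delta$, and $\mathcal{H}$ is a real Hilbert space. For a random variable $Y$ and an event $\Omega$, we write $\E[Y;\Omega]$ for the integral of $Y$ over $\Omega$.

\begin{definition}
Let $D\subset X$ be nonempty, closed and convex, and let $T:D\rightarrow D$.

(i) $T$ is \texttt{nonexpansive} if $\|Tu-Tv\|\leq\|u-v\|$ for all $u,v\in D$. It is \texttt{odd} if $D$ is \texttt{symmetric}, that is, $D=-D$, and $T(-u)=-Tu$ for all $u\in D$.

(ii) The \texttt{hull} $K_{T}(x)$ of $x\in D$ is the intersection of all closed and convex sets $K\subset D$ with $x\in K$ and $T(K)\subset K$.

(iii) The formal expressions called \texttt{words} are defined recursively: $I$ and $T$ are words, and if $V$ and $W$ are words, then so are $VW$ and $tV+(1-t)W$, $t\in[0,1]$. Each word defines a self-mapping of $D$.

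(iv) The \texttt{symbol} $p_{W}(\zeta)$ of a word $W$ is the polynomial obtained by replacing $I$ with $1$ and $T$ with $\zeta$. Its coefficients are nonnegative and add up to $1$. Its degree is the \texttt{degree} of $W$.
\end{definition}

\begin{remark}
\label{rem:hull}Let $T$ be odd and nonexpansive.

(i) We have $T0=0$ and
\begin{equation}
\|Tu+Tv\|\leq\|u+v\|\text{ for all }u,v\in D. \label{eq:odd}
\end{equation}

(ii) If $y\in K_{T}(x)$, then $K_{T}(y)\subset K_{T}(x)$. Also, $Wx\in K_{T}(x)$ for every word $W$.

(iii) If $y\in K_{T}(x)$ and $z\in\Fix(T)$, then $\|y-z\|\leq\|x-z\|$, because the intersection of $D$ with a closed ball centered at $z$ is $T$-invariant. In particular, $\|y\|\leq\|x\|$.
\end{remark}

If $\|a\|,\|b\|\leq R$ and $\varepsilon\in(0,2]$, then
\begin{equation}
\|a-b\|^{2}\leq\varepsilon^{2}R^{2}+\frac{4R^{2}-\|a+b\|^{2}}{\delta(\varepsilon)}. \label{eq:uc}
\end{equation}
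Indeed, if $\|a-b\|\geq\varepsilon R$, then $\|a+b\|^{2}\leq4R^{2}(1-\delta(\varepsilon))$, so the fraction is at least $4R^{2}$. In Hilbert space we simply have $\|a-b\|^{2}\leq4R^{2}-\|a+b\|^{2}$.

We also use the fact that $\|\cdot\|^{2}$ is uniformly convex on bounded subsets of $X$ \cite{Xu}: for $r,\varepsilon>0$ there is $c>0$ such that
\begin{equation}
\|(a+b)/2\|^{2}\leq(\|a\|^{2}+\|b\|^{2})/2-c \label{eq:xu}
\end{equation}
whenever $\|a\|,\|b\|\leq r$ and $\|a-b\|\geq\varepsilon$. The next lemma is a version of the asymptotic center argument \cite{Edelstein}.

\begin{lemma}
\label{lem:center}Let $D\subset X$ be closed and convex, let $x\in D$ and let $V:D\rightarrow D$. Let $\nu_{n}$ be finitely supported probability measures on a fixed bounded subset of $X$, and put $\varphi_{n}(z):=\int\|w-z\|^{2}d\nu_{n}(w)$. If
\[
\limsup_{n\rightarrow\infty}\left(\varphi_{n}(Vz)-\varphi_{n}(z)\right)\leq0\text{ for all }z\in D,
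\]
then $V$ has a fixed point $z^{\ast}$ with $\|x-z^{\ast}\|^{2}\leq4\limsup_{n}\varphi_{n}(x)$.
\end{lemma}

\begin{proof}
The function $\varphi:=\limsup_{n}\varphi_{n}$ is convex, continuous and coercive. Since $X$ is reflexive, $\varphi$ has a minimizer $z^{\ast}$ over $D$, which is unique by (\ref{eq:xu}). As $\varphi(Vz^{\ast})\leq\varphi(z^{\ast})$, we get $Vz^{\ast}=z^{\ast}$. Finally, $\|x-z^{\ast}\|^{2}\leq2\varphi(x)+2\varphi(z^{\ast})\leq4\varphi(x)$.
\end{proof}

A sequence $\{x^{k}\}$ is \texttt{Fej\'{e}r-monotone} with respect to a set $F$ if $\|x^{k}-z\|$ is nonincreasing for each $z\in F$.

\begin{lemma}
\label{lem:fejer}If $\{x^{k}\}$ is Fej\'{e}r-monotone with respect to a nonempty closed set $F$ and $\dist(x^{k},F)\rightarrow0$, then it converges strongly to a point of $F$.
\end{lemma}

\begin{proof}
For $n\geq k$ we have $\|x^{n}-x^{k}\|\leq2\dist(x^{k},F)$.
\end{proof}

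\section{The Algorithm\label{sec:alg}}

We work under the following two conditions.

\begin{condition}
\label{cond:a}$D$ is a nonempty, closed, convex and symmetric subset of a uniformly convex Banach space $X$.
\end{condition}

\begin{condition}
\label{cond:b}$T:D\rightarrow D$ is odd and nonexpansive.
\end{condition}

\begin{algorithm}
\label{alg:main}$\left.{}\right.$

\textbf{Initialization:} Take any $x^{0}\in D$.

\textbf{Iterative step:} Choose, by any rule, a point $x^{k+1}\in K_{T}(x^{k})$.
\end{algorithm}

To analyze this algorithm, we represent points of a hull by random paths. Fix $x\in D$ and put $R:=\|x\|$. In the vector space $X\times\mathbb{R}[\zeta]$ define
\[
\mathcal{P}_{0}:=\{(x,1)\},\qquad\mathcal{P}_{m+1}:=\operatorname{conv}\left(\{(x,1)\}\cup\{(Ty,\zeta p)\mid(y,p)\in\mathcal{P}_{m}\}\right).
\]
These sets increase with $m$. Their union $\mathcal{P}$ is therefore convex and invariant under $(y,p)\mapsto(Ty,\zeta p)$. It follows that the first components of the pairs in $\mathcal{P}$ form a dense subset of $K_{T}(x)$. By induction on the word $W$, the set $\mathcal{P}$ is also invariant under $(y,p)\mapsto(Wy,p_{W}p)$, so $(Wx,p_{W})\in\mathcal{P}$.

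For each $m$ and each $(y,p)\in\mathcal{P}_{m}$, fix a representation as a finite convex combination
\begin{equation}
(y,p)=c_{0}(x,1)+\sum_{i\geq1}c_{i}(Ty_{i},\zeta p_{i}),\qquad(y_{i},p_{i})\in\mathcal{P}_{m-1}, \label{eq:rep}
\end{equation}
with $c_{0}=1$ if $m=0$. The \texttt{descent} from $(y,p)\in\mathcal{P}_{m}$ is the following random process. Put $u_{0}:=y$. With probability $c_{0}$, put $w_{0}:=x$ and stop. With probability $c_{i}$, put $w_{0}:=Ty_{i}$ and $u_{1}:=y_{i}$, and continue in the same way from $(y_{i},p_{i})\in\mathcal{P}_{m-1}$. Let $S\in\{0,\ldots,m\}$ be the index at which the process stops. Induction on $m$ gives $\E\zeta^{S}=p(\zeta)$. For negative integers $\ell$, put $u_{\ell}:=w_{\ell}:=T^{-\ell}y$.

Let $\mathcal{F}_{\ell}$ be generated by the first $\ell$ choices; it is trivial for $\ell\leq0$. For each $\ell\in\mathbb{Z}$, the event $\{S\geq\ell\}$ belongs to $\mathcal{F}_{\ell}$, and on this event
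\begin{equation}
u_{\ell}=\E(w_{\ell}\mid\mathcal{F}_{\ell}),\qquad w_{\ell}=\left\{
\begin{array}{ll}
x, & S=\ell,\\
Tu_{\ell+1}, & S>\ell.
\end{array}\right. \label{eq:descent}
\end{equation}
All these points lie in $K_{T}(x)$ and so have norm at most $R$. Set
\[
\pi_{\ell}:=\PP(S=\ell),\qquad q_{\ell}:=\PP(S\geq\ell),\qquad g_{\ell}(z):=\E\left[\|w_{\ell}-z\|^{2};S\geq\ell\right].
\]
If $S^{\prime}$ is an independent copy of $S$, then
\begin{equation}
\sum_{\ell}\pi_{\ell}q_{\ell}=\PP(S^{\prime}\geq S)\geq1/2. \label{eq:half}
\end{equation}

\begin{lemma}
\label{lem:descent}Assume Conditions \ref{cond:a} and \ref{cond:b}. For every integer $h\geq0$ and every $\varepsilon\in(0,2]$,
\begin{equation}
\sum_{s}\pi_{s}g_{s-h}(x)\leq\varepsilon^{2}R^{2}+\frac{4}{\delta(\varepsilon)}\left(R^{2}-\|y\|^{2}+Rh\|y-Ty\|\right). \label{eq:key}
\end{equation}
In Hilbert space this also holds with $0$ in place of $\varepsilon$ and $1$ in place of $\delta(\varepsilon)$. Moreover, for all $\ell\in\mathbb{Z}$ and $z\in D$,
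\begin{equation}
g_{\ell}(Tz)\leq g_{\ell+1}(z)+\pi_{\ell}(R+\|z\|)^{2}. \label{eq:shift}
\end{equation}
\end{lemma}

\begin{proof}
Let $(u_{\ell}^{\prime},w_{\ell}^{\prime},S^{\prime})$ be an independent copy of the descent and put $\tau:=\min\{S,S^{\prime}+h\}$. For $\ell\geq0$, define
\[
Y_{\ell}:=\left\{
\begin{array}{ll}
\|u_{\ell}+u_{\ell-h}^{\prime}\|^{2}, & \tau\geq\ell,\\[2pt]
\|w_{\tau}+w_{\tau-h}^{\prime}\|^{2}, & \tau<\ell.
\end{array}\right.
\]
On $\{\tau<\ell\}$ we have $Y_{\ell+1}=Y_{\ell}$. On $\{\tau\geq\ell\}$ we have
\[
Y_{\ell+1}\geq\|w_{\ell}+w_{\ell-h}^{\prime}\|^{2}.
\]
This is an equality if $\tau=\ell$, and follows from (\ref{eq:odd}) and (\ref{eq:descent}) if $\tau>\ell$. Condition on $\mathcal{F}_{\ell}\otimes\mathcal{F}_{\ell-h}^{\prime}$, which contains the event $\{\tau\geq\ell\}$. Jensen's inequality and (\ref{eq:descent}) give $\E Y_{\ell+1}\geq\E Y_{\ell}$. Since $\tau$ is bounded and $\|y-T^{h}y\|\leq h\|y-Ty\|$, we obtain
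\[
\E\|w_{\tau}+w_{\tau-h}^{\prime}\|^{2}\geq Y_{0}=\|y+T^{h}y\|^{2}\geq4\|y\|^{2}-4Rh\|y-Ty\|.
\]
The variable $4R^{2}-\|w_{\tau}+w_{\tau-h}^{\prime}\|^{2}$ is nonnegative. On the event $\{S^{\prime}\geq S-h\}$ we have $\tau=S$ and $w_{\tau}=x$. Hence
\[
\E\left[4R^{2}-\|x+w_{S-h}^{\prime}\|^{2};S^{\prime}\geq S-h\right]\leq4\left(R^{2}-\|y\|^{2}+Rh\|y-Ty\|\right).
\]
By independence, the left-hand side of (\ref{eq:key}) equals $\E[\|x-w_{S-h}^{\prime}\|^{2};S^{\prime}\geq S-h]$. Thus (\ref{eq:key}) follows from (\ref{eq:uc}), and its Hilbert space form from the parallelogram law.

Finally, (\ref{eq:descent}) and the nonexpansiveness of $T$ yield
\[
g_{\ell}(Tz)\leq\E\left[\|u_{\ell+1}-z\|^{2};S\geq\ell+1\right]+\pi_{\ell}\|x-Tz\|^{2}.
\]
The first term is at most $g_{\ell+1}(z)$ by Jensen's inequality, and $\|Tz\|\leq\|z\|$.
\end{proof}

Averaging over $h$ turns these estimates into an almost invariant measure.

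\begin{lemma}
\label{lem:measure}Assume Conditions \ref{cond:a} and \ref{cond:b}. Let $x\in D$, $R:=\|x\|>0$, $y\in K_{T}(x)$, $\eta>\|y-Ty\|$ and $\varepsilon\in(0,2]$, and let $L$ be a positive integer. Then there is a finitely supported probability measure $\nu$ on $K_{T}(x)$ such that $\varphi(z):=\int\|w-z\|^{2}d\nu(w)$ satisfies
\begin{align}
\varphi(x)&\leq2\varepsilon^{2}R^{2}+\frac{8}{\delta(\varepsilon)}\left(R^{2}-\|y\|^{2}+RL\eta\right),\label{eq:near}\\
\varphi(Tz)&\leq\varphi(z)+\frac{4(R+\|z\|)^{2}}{L}\text{ for all }z\in D.\label{eq:inv}
\end{align}
\end{lemma}

\begin{proof}
By density, there is $(\tilde{y},p)\in\mathcal{P}$ with
\[
RL\|\tilde{y}-T\tilde{y}\|-\|\tilde{y}\|^{2}\leq RL\eta-\|y\|^{2}.
\]
Using the descent from $(\tilde{y},p)$, define $\nu$ by
\[
\int F\,d\nu:=\frac{1}{\kappa}\sum_{h=0}^{L-1}\sum_{s}\pi_{s}\E\left[F(w_{s-h});S\geq s-h\right],\qquad\kappa:=\sum_{h=0}^{L-1}\sum_{s}\pi_{s}q_{s-h}.
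\]
Since $q_{s-h}\geq q_{s}$, (\ref{eq:half}) gives $\kappa\geq L/2$. So (\ref{eq:near}) follows from (\ref{eq:key}). Next, sum (\ref{eq:shift}) over $\ell=s-L+1,\ldots,s$. As $g_{s+1}(z)\leq(R+\|z\|)^{2}$ and $\sum_{\ell}\pi_{\ell}=1$, we get
\[
\sum_{h=0}^{L-1}g_{s-h}(Tz)\leq\sum_{h=0}^{L-1}g_{s-h}(z)+2(R+\|z\|)^{2}.
\]
Multiplying by $\pi_{s}/\kappa$ and summing over $s$ proves (\ref{eq:inv}).
\end{proof}

\begin{theorem}
\label{th:main}Assume Conditions \ref{cond:a} and \ref{cond:b}. A sequence $\{x^{k}\}_{k=0}^{\infty}$ generated by Algorithm \ref{alg:main} converges strongly to a fixed point of $T$ if and only if
\begin{equation}
\liminf_{k\rightarrow\infty}\|x^{k}-Tx^{k}\|=0. \label{eq:ar}
\end{equation}
\end{theorem}

\begin{proof}
Necessity is clear. Assume (\ref{eq:ar}). By Remark \ref{rem:hull}, the sequence is Fej\'{e}r-monotone with respect to $\Fix(T)$, and $\|x^{k}\|$ decreases to some $d$. We may suppose that $d>0$.

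Fix $k$ and $\varepsilon\in(0,2]$. Choose indices $k_{n}\geq k$ and numbers $\eta_{n}>\|x^{k_{n}}-Tx^{k_{n}}\|$ with $\eta_{n}\rightarrow0$. Since $x^{k_{n}}\in K_{T}(x^{k})$, we can apply Lemma \ref{lem:measure} with $x=x^{k}$, $y=x^{k_{n}}$ and $L=L_{n}:=\lceil\eta_{n}^{-1/2}\rceil$. Here $L_{n}\rightarrow\infty$, $L_{n}\eta_{n}\rightarrow0$ and $\|x^{k_{n}}\|\geq d$. By (\ref{eq:inv}), the resulting measures satisfy the hypothesis of Lemma \ref{lem:center} with $V=T$. Hence (\ref{eq:near}) gives
\begin{equation}
\dist(x^{k},\Fix(T))^{2}\leq8\varepsilon^{2}\|x^{k}\|^{2}+\frac{32}{\delta(\varepsilon)}\left(\|x^{k}\|^{2}-d^{2}\right). \label{eq:dist}
\end{equation}
Letting $k\rightarrow\infty$ and then $\varepsilon\rightarrow0$, we see that $\dist(x^{k},\Fix(T))\rightarrow0$. Lemma \ref{lem:fejer} completes the proof.
\end{proof}

We can now answer Problem \ref{prob:km}.

\begin{corollary}
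\label{cor:km}Assume Conditions \ref{cond:a} and \ref{cond:b}, and let $t_{k}\in[0,1]$ satisfy (\ref{eq:div}). Then, for every $x^{0}\in D$, the sequence (\ref{eq:km}) converges strongly to a fixed point of $T$.
\end{corollary}

\begin{proof}
Groetsch \cite{Groetsch} showed that (\ref{eq:div}) implies $\|x^{k}-Tx^{k}\|\rightarrow0$ for every nonexpansive $T$ with a fixed point in a uniformly convex space. So Theorem \ref{th:main} applies.
\end{proof}

\begin{remark}
1. The choice $x^{k+1}=Tx^{k}$ gives the theorem of \cite{bbr} quoted in the Introduction.

2. The rule in Algorithm \ref{alg:main} may be adaptive or random. A step may be a Ces\`{a}ro mean of the orbit of $x^{k}$, an inner loop anchored at $x^{k}$, or a resolvent of $I-T$. Methods which return to the anchor $x^{0}$ at every step are not covered.

3. The proof uses neither smoothness of the norm nor a weak convergence theorem.
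\end{remark}

\section{Prescribed schemes\label{sec:schemes}}

Let $W_{0},W_{1},\ldots$ be words with symbols $p_{0},p_{1},\ldots$. We characterize the sequences of words for which the following method always succeeds.

\begin{algorithm}
\label{alg:words}$\left.{}\right.$

\textbf{Initialization:} Take any index $k_{0}\geq0$ and any $x^{k_{0}}\in D$.

\textbf{Iterative step:} For $k\geq k_{0}$, set $x^{k+1}=W_{k}x^{k}$.
\end{algorithm}

\begin{theorem}
\label{th:test}The following statements are equivalent.

(i) $\sum_{k}\left(1-|p_{k}(\zeta)|^{2}\right)=\infty$ for every complex $\zeta\neq1$ with $|\zeta|=1$.

(ii) Whenever $T$ is a rotation of the plane about the origin, all sequences generated by Algorithm \ref{alg:words} converge to fixed points of $T$.

(iii) Whenever Conditions \ref{cond:a} and \ref{cond:b} hold and $X$ is a Hilbert space, all these sequences converge strongly to fixed points of $T$.

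If the degrees of the words are bounded, then the equivalence remains true with all uniformly convex spaces $X$ allowed in (iii).
\end{theorem}

\begin{proof}
If $T$ is multiplication by $\zeta$ in $\mathbb{C}$, then $x^{k+1}=p_{k}(\zeta)x^{k}$. Thus (i) and (ii) both say that every tail of the product $\prod_{k}p_{k}(\zeta)$ tends to $0$ for $\zeta\neq1$. Clearly, (iii) implies (ii).

Assume (i). By Theorem \ref{th:main}, it suffices to prove (\ref{eq:ar}), and we may suppose that $\|x^{k}\|$ decreases to $d>0$. For $n>m\geq k_{0}$, we use the descent with
\[
x=x^{m},\qquad y=x^{n},\qquad p=p_{m}p_{m+1}\cdots p_{n-1}.
\]
Then $S$ is distributed as a sum of independent variables with generating functions $p_{m},\ldots,p_{n-1}$. Since $1-|p_{k}(-1)|\leq2(1-p_{k}(0))$, statement (i) gives $\sum_{k}(1-p_{k}(0))=\infty$. By the Borel--Cantelli lemma, $S\rightarrow\infty$ in probability as $n\rightarrow\infty$ with $m$ fixed.

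\textit{The Hilbert space case.} Fix $\theta\in(0,1)$ and choose $m$ with $\|x^{m}\|^{2}-d^{2}\leq\theta^{5}\|x^{m}\|^{2}$. Rescale the norm so that $R=\|x^{m}\|=1$. Let $s=s_{n}$ be the largest integer with $q_{s}\geq\theta$. Then $\PP(S>s)<\theta$ and $s_{n}\rightarrow\infty$. For $0\leq\ell\leq s$, put
\[
a_{\ell}:=\E(u_{\ell}\mid S\geq\ell),\quad b_{\ell}:=\E(Tu_{\ell}\mid S\geq\ell),\quad\Delta_{\ell}:=\E(\Delta(u_{\ell})\mid S\geq\ell),
\]
where $\Delta(u):=\|u\|^{2}-\|Tu\|^{2}\geq0$. We first show that $\langle a_{i},a_{j}\rangle$ almost depends only on $i-j$.

By (\ref{eq:descent}), $a_{\ell}=\E(w_{\ell}\mid S\geq\ell)$, so $g_{\ell}(x)\geq\theta\|x-a_{\ell}\|^{2}$. The Hilbert space form of (\ref{eq:key}) with $h=0$ gives $\sum_{\ell}\pi_{\ell}g_{\ell}(x)\leq4\theta^{5}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{\ell=0}^{s}\pi_{\ell}\|x-a_{\ell}\|\leq2\theta^{2}. \label{eq:h1}
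\end{equation}
For $\ell<s$, (\ref{eq:descent}) also gives $q_{\ell+1}(a_{\ell}-b_{\ell+1})=\pi_{\ell}(x-a_{\ell})$. Therefore
\begin{equation}
\sum_{\ell=0}^{s-1}\|a_{\ell}-b_{\ell+1}\|\leq2\theta. \label{eq:h2}
\end{equation}
By Jensen's inequality,
\[
\E[\|u_{\ell}\|^{2};S\geq\ell]\leq\pi_{\ell}+\E[\|u_{\ell+1}\|^{2}-\Delta(u_{\ell+1});S\geq\ell+1].
\]
Summing over all $\ell\geq0$, we get $\sum_{\ell=1}^{s}q_{\ell}\Delta_{\ell}\leq1-\|y\|^{2}\leq\theta^{5}$, whence $\sum_{\ell=1}^{s}\Delta_{\ell}\leq\theta^{4}$. Expanding $\|Tu\pm Tv\|^{2}\leq\|u\pm v\|^{2}$ gives the classical inequality (cf.\ \cite{Baillon})
\[
|\langle Tu,Tv\rangle-\langle u,v\rangle|\leq(\Delta(u)+\Delta(v))/2.
\]
Applied to two independent descents, it yields $|\langle b_{i},b_{j}\rangle-\langle a_{i},a_{j}\rangle|\leq(\Delta_{i}+\Delta_{j})/2$. Hence, for $0\leq i,j<s$,
\[
|\langle a_{i},a_{j}\rangle-\langle a_{i+1},a_{j+1}\rangle|\leq\|a_{i}-b_{i+1}\|+\|a_{j}-b_{j+1}\|+\frac{\Delta_{i+1}+\Delta_{j+1}}{2}.
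\]
By (\ref{eq:h2}), the entries on any one diagonal of the matrix $(\langle a_{i},a_{j}\rangle)_{i,j=0}^{s}$ differ by at most $4\theta+\theta^{4}\leq5\theta$. The autocorrelation
\[
\psi_{n}(h):=\frac{1}{s+1}\sum_{\ell=0}^{s-|h|}\langle a_{\ell},a_{\ell+|h|}\rangle,\qquad h\in\mathbb{Z},
\]
is positive definite and bounded in absolute value by $1$, and we have shown that
\begin{equation}
|\psi_{n}(i-j)-\langle a_{i},a_{j}\rangle|\leq5\theta+\frac{|i-j|}{s+1}\text{ for }0\leq i,j\leq s. \label{eq:h3}
\end{equation}
Pass to a subsequence along which $\psi_{n}$ converges pointwise. By Herglotz's theorem, the limit is $\psi(h)=\int\zeta^{h}d\sigma(\zeta)$, where $\sigma$ is a positive measure of mass at most $1$ on the unit circle.

Next we show that $\sigma$ has a large atom at $1$. Fix $M>m$. For $n>M$, let $B,B^{\prime},Z$ be independent, where $B$ and $B^{\prime}$ have the generating function $p_{m}\cdots p_{M-1}$ and $Z$ has the generating function $p_{M}\cdots p_{n-1}$. Both $i:=Z+B$ and $j:=Z+B^{\prime}$ are distributed as $S$. With probability at least $1-2\theta$ both are at most $s$, and then
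\[
\langle a_{i},a_{j}\rangle\geq1-\|x-a_{i}\|-\|x-a_{j}\|.
\]
The difference $i-j=B-B^{\prime}$ is bounded independently of $n$. Using (\ref{eq:h1}) and (\ref{eq:h3}) on this event, and $\psi_{n}\geq-1$ on its complement, we obtain in the limit
\[
\int|p_{m}\cdots p_{M-1}|^{2}d\sigma=\E\psi(B-B^{\prime})\geq1-4\theta-4\theta^{2}-5\theta\geq1-13\theta.
\]
Let $M\rightarrow\infty$. By (i) and dominated convergence, $\sigma(\{1\})\geq1-13\theta$. Thus $\psi(1)\geq1-26\theta$, and (\ref{eq:h3}) gives $\langle a_{0},a_{1}\rangle\geq1-31\theta-o(1)$ along the subsequence. Since $a_{0}=y=\E w_{0}$,
\begin{align*}
\|y-Ty\|^{2}&\leq\E\|w_{0}-Ty\|^{2}\leq4\pi_{0}+\E(\|u_{1}-y\|^{2}\mid S\geq1)\\
&\leq4\pi_{0}+2-2\langle a_{0},a_{1}\rangle\leq62\theta+o(1).
\end{align*}
In the original norm, $\liminf_{n}\|x^{n}-Tx^{n}\|^{2}\leq62\theta\|x^{k_{0}}\|^{2}$. As $\theta$ is arbitrary, (\ref{eq:ar}) follows.

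\textit{The case of bounded degrees.} Now let $X$ be uniformly convex. We begin with a standard argument about sums of independent variables (cf.\ \cite{Mineka}). Write $p_{k}(\zeta)=\sum_{i}c_{k,i}\zeta^{i}$. For $|\zeta|=1$,
\begin{equation}
1-|p_{k}(\zeta)|^{2}=\sum_{i<j}c_{k,i}c_{k,j}|1-\zeta^{j-i}|^{2}. \label{eq:symbol}
\end{equation}
Call a pair $i<j$ active if $\sum_{k}c_{k,i}c_{k,j}=\infty$. Only finitely many pairs occur, so (i) shows that active pairs exist. Their differences $j-i$ have greatest common divisor $1$, for otherwise (i) would fail at a root of unity.

Let $\|\cdot\|_{1}$ denote the sum of the absolute values of the coefficients. For an active pair, put $r:=j-i$. Then $p_{k}$ is a mixture of $\zeta^{i}(1+\zeta^{r})/2$, with weight $2\min\{c_{k,i},c_{k,j}\}$, and another probability generating function. These weights have an infinite sum. So $p=p_{m}\cdots p_{n-1}$ is a mixture of products of $((1+\zeta^{r})/2)^{B}$ with probability generating functions, where $B\rightarrow\infty$ in probability. Since $\|(1-\zeta)((1+\zeta)/2)^{B}\|_{1}$ is twice the largest binomial probability, it follows that $\|(1-\zeta^{r})p\|_{1}\rightarrow0$ as $n\rightarrow\infty$. The integers $r$ with the latter property form a group, which therefore contains $1$. In other words,
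\begin{equation}
\max_{\ell}\pi_{\ell}\leq\sum_{\ell\in\mathbb{Z}}|\pi_{\ell}-\pi_{\ell+1}|\rightarrow0\text{ as }n\rightarrow\infty. \label{eq:tv}
\end{equation}
By (\ref{eq:shift}),
\[
q_{\ell}\|x-Tx\|^{2}\leq2g_{\ell}(x)+2g_{\ell}(Tx)\leq2g_{\ell}(x)+2g_{\ell+1}(x)+8R^{2}\pi_{\ell}.
\]
Multiply by $\pi_{\ell}$ and sum. Using (\ref{eq:half}), (\ref{eq:tv}) and $g_{\ell}(x)\leq4R^{2}$, we get $\|x-Tx\|^{2}\leq8\sum_{\ell}\pi_{\ell}g_{\ell}(x)+o(1)$. Now (\ref{eq:key}) with $h=0$ yields
\[
\|x^{m}-Tx^{m}\|^{2}\leq8\varepsilon^{2}\|x^{m}\|^{2}+\frac{32}{\delta(\varepsilon)}\left(\|x^{m}\|^{2}-d^{2}\right).
\]
Letting $m\rightarrow\infty$ and then $\varepsilon\rightarrow0$ proves (\ref{eq:ar}).
\end{proof}

\begin{remark}
1. For the scheme (\ref{eq:km}), statement (i) is exactly (\ref{eq:div}).

2. Consider Ishikawa's scheme \cite{Ishikawa}
\[
x^{k+1}=(1-t_{k})x^{k}+t_{k}T\left((1-s_{k})x^{k}+s_{k}Tx^{k}\right),\qquad s_{k},t_{k}\in[0,1].
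\]
By (\ref{eq:symbol}), the necessary and sufficient condition is $\sum_{k}\gamma_{k}(1-\gamma_{k})=\infty$, where $\gamma_{k}:=t_{k}(1-s_{k})$.

3. We do not know whether (i) suffices for words of unbounded degree outside Hilbert space.
\end{remark}

\section{The proximal point algorithm\label{sec:prox}}

A set-valued operator $A$ on $X$ is \texttt{$m$-accretive} if, for each $\lambda>0$, its resolvent $J_{\lambda}:=(I+\lambda A)^{-1}$ is single-valued, nonexpansive and defined on all of $X$. We have $\Fix(J_{\lambda})=A^{-1}(0)$ and
\begin{equation}
J_{\lambda}z=J_{\mu}\left(\frac{\mu}{\lambda}z+\left(1-\frac{\mu}{\lambda}\right)J_{\lambda}z\right)\text{ for }0<\mu\leq\lambda. \label{eq:resid}
\end{equation}
If $A$ is odd, that is, $A(-z)=-A(z)$, then so are its resolvents.

In Hilbert space, Br\'{e}zis and Lions \cite{bl} proved weak convergence of the proximal point algorithm when a zero exists and $\sum_{k}\lambda_{k}^{2}=\infty$. For odd operators in Hilbert space, see \cite{Lions} and the survey \cite{ps}; for products of resolvents in Banach spaces, see \cite{br}. The next theorem holds in every uniformly convex space and allows the step sizes to tend to zero.

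\begin{theorem}
\label{th:prox}Let $A$ be an odd $m$-accretive operator on a uniformly convex Banach space $X$. Let $\lambda_{k}>0$ satisfy $\sum_{k}\lambda_{k}^{2}=\infty$. Then, for every $x^{0}\in X$, the sequence $x^{k}=J_{\lambda_{k}}x^{k-1}$, $k\geq1$, converges strongly to a zero of $A$.
\end{theorem}

\begin{proof}
The sequence is Fej\'{e}r-monotone with respect to $A^{-1}(0)$, which contains $0$. Put $v^{k}:=(x^{k-1}-x^{k})/\lambda_{k}\in A(x^{k})$ and $\Lambda_{n}:=(\sum_{k=1}^{n-1}\lambda_{k}^{2})^{1/2}$. We claim that
\begin{equation}
\|v^{n}\|\leq2\|x^{0}\|/\Lambda_{n}\text{ for }n\geq2. \label{eq:rate}
\end{equation}
Accretivity gives $\|x^{i}-x^{j}\|\leq\|x^{i}-x^{j}+\rho(v^{i}-v^{j})\|$ for $i,j\geq1$ and $\rho>0$. With $\rho=\lambda_{i}\lambda_{j}/(\lambda_{i}+\lambda_{j})$, we obtain Kobayashi's recursion \cite{Kobayashi}
\begin{equation}
\|x^{i}-x^{j}\|\leq\frac{\lambda_{j}\|x^{i-1}-x^{j}\|+\lambda_{i}\|x^{i}-x^{j-1}\|}{\lambda_{i}+\lambda_{j}}. \label{eq:kob}
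\end{equation}
Start two independent particles at the sites $n$ and $n-1$. A particle at $i\geq1$ waits for an exponential time of mean $\lambda_{i}$ and then moves to $i-1$. The weights in (\ref{eq:kob}) are the transition probabilities of the pair. Hence $\|x^{n}-x^{n-1}\|\leq2\|x^{0}\|q$, where $q$ is the probability that the second particle reaches $0$ before the two meet.

Let $\tau$ and $\tau^{\prime}$ be the respective arrival times at $0$. After a meeting at a positive site, either particle is equally likely to arrive first, so $q=\PP(\tau>\tau^{\prime})-\PP(\tau<\tau^{\prime})$. Write $\tau-\tau^{\prime}=Y+Z$, where $Y$ is the waiting time at $n$. The variable $Z$ is symmetric and independent of $Y$. Its characteristic function is
\[
\prod_{k=1}^{n-1}(1+\lambda_{k}^{2}t^{2})^{-1}\leq(1+\Lambda_{n}^{2}t^{2})^{-1},
\]
so its density is at most $1/(2\Lambda_{n})$. Therefore $q=\PP(|Z|<Y)\leq\lambda_{n}/\Lambda_{n}$, which proves (\ref{eq:rate}).

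We may suppose that $\|x^{k}\|$ decreases to $d>0$. Fix $k$ and $\varepsilon\in(0,2]$, and put $x:=x^{k}$ and $R:=\|x\|$. For $n>k$, let $\mu=\mu_{n}:=\min\{1,\lambda_{k+1},\ldots,\lambda_{n}\}$. The hull $K_{J_{\mu}}(x)$ is invariant under $J_{\lambda}$ for all $\lambda\geq\mu$. Indeed, if $z$ lies in this hull, then (\ref{eq:resid}) exhibits $J_{\lambda}z$ as the fixed point of a strict contraction which preserves the hull. Thus $x^{n}\in K_{J_{\mu}}(x)$. Also, $x^{n}=J_{\mu}(x^{n}+\mu v^{n})$, so $\|x^{n}-J_{\mu}x^{n}\|\leq\mu\|v^{n}\|$.

By (\ref{eq:rate}), we can choose $\eta_{n}>\|v^{n}\|$ with $\eta_{n}\rightarrow0$. Apply Lemma \ref{lem:measure} with $T=J_{\mu}$, $y=x^{n}$, $\eta=\mu\eta_{n}$ and $L=\lceil\mu^{-1}\eta_{n}^{-1/2}\rceil$, and call the resulting function $\varphi_{n}$. Since $L\eta\rightarrow0$,
\[
\limsup_{n\rightarrow\infty}\varphi_{n}(x)\leq2\varepsilon^{2}R^{2}+8(R^{2}-d^{2})/\delta(\varepsilon).
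\]
For $z\in X$, the point $z^{\prime}:=\mu z+(1-\mu)J_{1}z$ satisfies $J_{\mu}z^{\prime}=J_{1}z$ and $\|z^{\prime}\|\leq\|z\|$. By (\ref{eq:inv}) and convexity,
\[
\varphi_{n}(J_{1}z)\leq\mu\varphi_{n}(z)+(1-\mu)\varphi_{n}(J_{1}z)+4(R+\|z\|)^{2}/L.
\]
Hence $\varphi_{n}(J_{1}z)\leq\varphi_{n}(z)+4(R+\|z\|)^{2}\eta_{n}^{1/2}$. Lemma \ref{lem:center} with $V=J_{1}$ now gives (\ref{eq:dist}) with $A^{-1}(0)$ in place of $\Fix(T)$, and we conclude as in Theorem \ref{th:main}.
\end{proof}

\begin{remark}
The condition on the step sizes cannot be weakened. If $A$ is the rotation of the plane through a right angle, then $A^{-1}(0)=\{0\}$ and $\|x^{n}\|^{2}=\|x^{0}\|^{2}\prod_{k=1}^{n}(1+\lambda_{k}^{2})^{-1}$.
\end{remark}

\section{The general CSVIP with odd data\label{sec:csvip}}

Given nonempty, closed and convex sets $C_{i}\subset\mathcal{H}$ and operators $f_{i}:\mathcal{H}\rightarrow\mathcal{H}$, $i=1,\ldots,N$, the CSVIP asks for a point of
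\[
\Psi:=\bigcap_{i=1}^{N}\left\{x^{\ast}\in C_{i}\mid\langle f_{i}(x^{\ast}),x-x^{\ast}\rangle\geq0\text{ for all }x\in C_{i}\right\}.
\]

\begin{condition}
\label{cond:c}Each $C_{i}$ is symmetric. Each $f_{i}$ is odd and inverse strongly monotone with constant $\alpha>0$ ($\alpha$-ism), that is, $\langle f_{i}(u)-f_{i}(v),u-v\rangle\geq\alpha\|f_{i}(u)-f_{i}(v)\|^{2}$ for all $u,v\in\mathcal{H}$.
\end{condition}

This condition implies that $0\in\Psi$. For $\lambda\in(0,2\alpha)$, put
\[
U_{\lambda}:=\prod_{i=1}^{N}P_{C_{i}}(I-\lambda f_{i}),
\]
where $P_{C_{i}}$ is the metric projection onto $C_{i}$. Then $\Fix(U_{\lambda})=\Psi$, and $U_{\lambda}$ is $c$-averaged for some $c\in(0,1)$, that is, $U_{\lambda}=(1-c)I+cT$ with $T$ nonexpansive; see \cite{cgr,br}. Both $U_{\lambda}$ and $T$ are odd.

\begin{theorem}
\label{th:csvip}Assume Condition \ref{cond:c} and let $x^{0}\in\mathcal{H}$. Each of the following sequences converges strongly to a point of $\Psi$.

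(i) $x^{k+1}=x^{k}+\rho_{k}(U_{\lambda}x^{k}-x^{k})$, where $\lambda\in(0,2\alpha)$, $U_{\lambda}$ is $c$-averaged, $\rho_{k}\in[0,1/c]$ and $\sum_{k}\rho_{k}(1-c\rho_{k})=\infty$.

(ii) $x^{k+1}=U_{\lambda_{k}}x^{k}$, where $\lambda_{k}\in[a,b]\subset(0,2\alpha)$.
\end{theorem}

\begin{proof}
Part (i) is Corollary \ref{cor:km} with $t_{k}=c\rho_{k}$. For (ii), we compare the sequence with a flow, a device which goes back to \cite{Passty,mk}.

The operator $G:=\sum_{i}(f_{i}+I-P_{C_{i}})$ is odd and $\beta$-ism for some $\beta>0$. So $V:=I-\beta G$ is odd and nonexpansive. Let $y$ solve $y^{\prime}=-G(y)$. Euler approximation shows that $y(t)\in K_{V}(y(s))$ for $t\geq s$. Moreover, $\frac{d}{dt}\|y\|^{2}\leq-2\beta\|G(y)\|^{2}$, so $G(y(t))\rightarrow0$ along a sequence of times increasing to infinity. By Theorem \ref{th:main} and Remark \ref{rem:hull}(iii), $y(t)$ converges strongly as $t\rightarrow\infty$.

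The passage from $x^{k}$ to $x^{k+1}$ consists of $2N$ moves. Since $0\in C_{i}$ and $f_{i}(0)=0$, each move from a point $v$ to a point $v^{+}$ satisfies
\[
\|v^{+}\|^{2}\leq\|v\|^{2}-\min\{1,2\alpha/b-1\}\|v-v^{+}\|^{2}.
\]
If $r_{k}$ is the total length of these moves, then $\sum_{k}r_{k}^{2}<\infty$. Let $x(t)$ be piecewise affine, with value $x^{k}$ at the time $\tau_{k}:=\sum_{j<k}\lambda_{j}$. On $(\tau_{k},\tau_{k+1})$,
\[
x^{\prime}(t)=-\sum_{i}\left(f_{i}(v_{i})+n_{i}/\lambda_{k}\right),
\]
where $v_{i}$ is the point at which $f_{i}$ is evaluated, $z_{i}:=P_{C_{i}}(v_{i}-\lambda_{k}f_{i}(v_{i}))$ and $n_{i}:=v_{i}-\lambda_{k}f_{i}(v_{i})-z_{i}$. The vector $n_{i}$ is normal to $C_{i}$ at $z_{i}$, and each of $\|n_{i}\|$, $\|x(t)-v_{i}\|$ and $\|x(t)-z_{i}\|$ is at most $r_{k}$.

Write $x=x(t)$, $y=y(t)$, $d_{i}:=\dist(y,C_{i})$ and $h_{i}:=f_{i}(v_{i})-f_{i}(y)$. Inverse strong monotonicity and the variational characterization of the projection give
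\begin{align*}
-\langle h_{i},x-y\rangle&\leq-\alpha\|h_{i}\|^{2}+r_{k}\|h_{i}\|,\\
-\langle n_{i},x-y\rangle&\leq r_{k}d_{i}+r_{k}^{2},\\
\langle y-P_{C_{i}}y,x-y\rangle&\leq r_{k}d_{i}-d_{i}^{2}.
\end{align*}
Divide the second inequality by $\lambda_{k}\geq a$, add the three, and maximize over $\|h_{i}\|$ and $d_{i}$. This yields $\frac{d}{dt}\|x-y\|^{2}\leq\kappa r_{k}^{2}$, where $\kappa$ depends only on $N$, $\alpha$ and $a$. For the solution with $y(\tau_{m})=x^{m}$, we obtain
\[
\sup_{t\geq\tau_{m}}\|x(t)-y(t)\|^{2}\leq\kappa b\sum_{k\geq m}r_{k}^{2}.
\]
Since $y(t)$ converges and $m$ is arbitrary, $\{x^{k}\}$ is a Cauchy sequence. Its limit $x^{\ast}$ is also the limit of the points $v_{i}$ and $z_{i}$, and $\|f_{i}(v_{i})\|\leq r_{k}/a\rightarrow0$. Thus $x^{\ast}\in C_{i}$ and $f_{i}(x^{\ast})=0$ for all $i$, so $x^{\ast}\in\Psi$.
\end{proof}

In part (ii) it is essential that the operators share their step size, even if $N=2$ and $C_{1}=C_{2}=\mathcal{H}$.

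\begin{theorem}
\label{th:counter}Let $a,b\in(0,1)$ be distinct. There are linear $1/2$-ism operators $f_{1},f_{2}$ on $\ell^{2}$, numbers $\mu_{k}\in\{a,b\}$ and a point $x^{0}$ such that the sequence $x^{k+1}=(I-af_{1})(I-\mu_{k}f_{2})x^{k}$ does not converge strongly.
\end{theorem}

\begin{proof}
Let $\{e_{j}\}_{j\geq1}$ be the standard basis. Put $n_{j}:=2^{j+j_{0}}$ and $\theta_{j}:=\pi/(2n_{j})$, where $j_{0}$ is a large integer. For $i\in\{0,1\}$, define a skew-adjoint operator $A_{i}$ by
\[
A_{i}e_{j}=-\theta_{j}e_{j+1},\qquad A_{i}e_{j+1}=\theta_{j}e_{j}\qquad(j\geq1,\ j\equiv i\ \mathrm{mod}\ 2),
\]
and $A_{0}e_{1}=0$. Define skew-adjoint $B_{1},B_{2}$ by $aB_{1}+aB_{2}=A_{0}$ and $aB_{1}+bB_{2}=A_{1}$, and put $f_{i}:=B_{i}-B_{i}^{2}$. For large $j_{0}$ we have $\|B_{i}\|\leq1$, and then
\[
\|f_{i}x\|^{2}=\|B_{i}x\|^{2}+\|B_{i}^{2}x\|^{2}\leq2\|B_{i}x\|^{2}=2\langle f_{i}x,x\rangle.
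\]
Thus each $f_{i}$ is $1/2$-ism.

Start from $x^{0}=e_{1}$. Stage $j$ consists of $n_{j}$ steps, with $\mu_{k}=a$ if $j$ is even and $\mu_{k}=b$ if $j$ is odd. The nonexpansive operator $U$ applied in this stage equals $I-A_{i}$, where $i\equiv j$ mod $2$, plus terms of degree two to four in $B_{1}$ and $B_{2}$. These two operators are tridiagonal, and their entries in row $m$ are $O(\theta_{m})$. Since $\theta_{m+1}=\theta_{m}/2$, it follows that
\[
\|Uv-e^{-A_{i}}v\|\leq\kappa\theta_{j}^{2}\text{ for all unit vectors }v\in\operatorname{span}\{e_{j},e_{j+1}\},
\]
where $\kappa$ depends only on $a$ and $b$. The operator $e^{-A_{i}}$ rotates this plane through the angle $\theta_{j}$. Telescoping, we get $\|U^{n_{j}}e_{j}-e_{j+1}\|\leq\kappa n_{j}\theta_{j}^{2}=\kappa\pi\theta_{j}/2$. For large $j_{0}$, these errors add up to less than $1/2$. So, for every $j$, the iterate at the end of stage $j$ is within $1/2$ of $e_{j+1}$, and the sequence is not a Cauchy sequence.
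\end{proof}

\end{document}
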